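# Uncomputable Thresholds for Norm Observable Operator Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm observable operator models (NOOMs) update a state vector by linear operators and read off probabilities as squared norms, so they never predict negative values. Zhao and Jaeger, who introduced them, showed that every finite Markov chain has a finite-dimensional NOOM and asked which observable operator models have one. It is known that some hidden Markov models (HMMs) have none.

We show that the answer can be uncomputable even when only the initial distribution of a single HMM varies. Given a computable sequence of rational probability vectors of length $k$, we construct a binary HMM with rational parameters. An initial distribution on its first $k$ states yields a process with a finite-dimensional NOOM exactly when it lies in the convex hull of the sequence. This determines the nonempty open sets that occur as such regions: they are the convex ones whose rational points are computably enumerable. For one fixed HMM, a mixture of two starting states has a finite-dimensional NOOM if and only if the mixing weight is smaller than Chaitin's constant.

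The construction also has a stationary version. It shows that the existence of an equivalent finite-dimensional NOOM is undecidable for stationary binary HMMs with a fixed, sufficiently large number of states. When such a NOOM exists, its least dimension has no computable bound. All results concern exact equivalence.

## 1 Introduction and Overview

Observable operator models (OOMs) (Jaeger, 2000) extend hidden Markov models (HMMs) by allowing negative matrix entries. A set of such matrices may assign a negative value to some word, and it is undecidable whether this happens (Wiewiora, 2008). Zhao and Jaeger (2010) proposed *norm observable operator models* (NOOMs) to remove this difficulty. The validity of a NOOM in standard form is checked by two algebraic identities.

Zhao and Jaeger proved that every finite-valued process has a NOOM of possibly infinite dimension. For finite models they proved that Markov chains are NOOMs and that NOOMs are OOMs. Two of the questions they left open concern the reverse direction.

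- *Existence.* Which OOMs can be converted into finite-dimensional NOOMs? Their Theorem 9 gives a sufficient condition on the signs and zeros of the operators.
- *Size.* How does the dimension of the NOOM compare with that of the OOM? They conjectured that the NOOM is usually the smaller model.

Srinivasan et al. (2020) related NOOMs to uniform Born machines and showed that some HMMs have no finite-dimensional NOOM. Glasser et al. (2019) proved unbounded gaps between several ranks of finite probability tensors, including Born ranks. These results leave open whether a finite algebraic criterion, or at least an algorithm, can recognize the convertible models.

We show that neither exists. Fix an HMM with rational parameters, and call the set of initial distributions that lead to a finite-dimensional NOOM its *NOOM region*. It is easy to see that this region is convex and that a program can list its rational points. Our main theorem shows that, for open sets of distributions on $k$ designated states, there is no further restriction. The theorem also bounds the NOOM dimension from below, and it has the following consequences.

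- The existence of a NOOM can switch at any threshold in $(0,1)$ that is approximable from below by a program. Such a threshold need not be computable.
- The existence problem is equivalent to the halting problem, even for stationary binary HMMs with a fixed number of states.
- Among processes of bounded OOM dimension that do have a finite-dimensional NOOM, the NOOM dimension is not bounded by any computable function of the rational input. This is a worst-case statement, so it does not contradict the conjecture for typical models.

The closest undecidability results known to us concern models with signed entries. Besides Wiewiora (2008), they include the positivity of matrix product operators (Kliesch et al., 2014) and a related problem on families of sums of squares (De las Cuevas et al., 2021). De las Cuevas et al. (2016) used undecidability of positivity to show that translation-invariant purifications need not exist. Those arguments encode a computation in the possible occurrence of a negative value. An HMM has no negative values, so a different mechanism is needed.

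Our mechanism uses sums of squares with fractional exponents. Such exponents are known to enlarge the cone of sums of squares (Reznick, 1989; Powers and Reznick, 2019). They are available to a NOOM because its eigenvalues may be products of roots of the eigenvalues of the HMM. We force these exponents to record the runs of a counter machine. A transition at Chaitin's constant has previously been constructed for two-dimensional quantum spin systems, by different methods (Purcell et al., 2024).

Section 2 reviews the models and proves the two elementary constraints on NOOM regions. Section 3 states and proves the main theorem. Section 4 draws the consequences for expressiveness and model size, and Section 5 concludes.

## 2 A Review of HMMs and NOOMs

### 2.1 The models

Let $O$ be a finite alphabet. We identify a process with its word probabilities $P(\bar a)$, $\bar a\in O^*$. For matrices indexed by $O$ and a word $\bar a=a_1\dots a_n$, we write $\tau_{\bar a}=\tau_{a_n}\cdots\tau_{a_1}$. The standard unit vectors are denoted by $\delta_1,\delta_2,\dots$.

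An HMM with $r$ states consists of nonnegative $r\times r$ matrices $\tau_a$ whose sum is column-stochastic. It is *rational* if their entries are rational. An initial distribution $\pi$ gives the process
$$P_\pi(\bar a)=\mathbf 1^{\mathsf T}\tau_{\bar a}\pi .$$
An $r$-dimensional OOM uses the same formula without the sign constraints.

An $m$-dimensional (standard) NOOM consists of real $m\times m$ matrices $\varphi_a$ with $\sum_a\varphi_a^{\mathsf T}\varphi_a=I$ and a unit vector $u_0$. Its process is
$$P(\bar a)=\|\varphi_{\bar a}u_0\|^2 .$$
We write $\nu(P)$ for the least dimension of a NOOM of $P$, with $\nu(P)=\infty$ if there is no finite one. A complex NOOM is a real NOOM of twice the dimension, so the finiteness of $\nu$ does not depend on the field.

### 2.2 Two constraints on NOOM regions

Let $\Delta_k$ be the simplex of probability vectors of length $k$. We regard its points as distributions on the first $k$ states of an HMM.

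**Definition 1** *The* NOOM region *of an HMM in $\Delta_k$ is the set $\{\pi\in\Delta_k:\nu(P_\pi)<\infty\}$.*

**Lemma 1** (i) *Every NOOM region is convex.* (ii) *Given a rational HMM, a rational initial distribution $\pi$ and an integer $m$, one can decide whether $\nu(P_\pi)\le m$. Hence the rational points of the NOOM region of a rational HMM are computably enumerable.*

**Proof:** (i) Take the direct sum of two NOOMs, with initial vector $(\sqrt t\,u_0,\sqrt{1-t}\,u_0')$. It generates the mixture of their processes with weights $t$ and $1-t$.

(ii) The matrices $\varphi_a\otimes\varphi_a$ give a linear representation of dimension $m^2$ of the process of an $m$-dimensional NOOM (Zhao and Jaeger, 2010, Section 5). Its difference from $P_\pi$ therefore has a linear representation of dimension $r+m^2$. The span of the states reached by words of length at most $n$ grows strictly with $n$ until it becomes constant. So the difference vanishes identically if it vanishes on all words of length at most $r+m^2$.

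The existence of an $m$-dimensional NOOM is thus the solvability of finitely many rational polynomial equations in real unknowns. This is decidable (Tarski, 1951). □

## 3 HMMs with a Prescribed NOOM Region

From now on $O=\{a,b\}$. Convex hulls consist of finite convex combinations, and no closure is taken.

**Theorem 1** *Let $p_0,p_1,\dots$ be a computable sequence of rational points of $\Delta_k$. From a program for this sequence one can construct a rational HMM over $\{a,b\}$ such that, for every $\pi\in\Delta_k$,*

(a) *$\nu(P_\pi)<\infty$ if and only if $\pi\in\operatorname{conv}\{p_n:n\ge0\}$;*

(b) *$\nu(P_\pi)\le m$ implies $\pi\in\operatorname{conv}\{p_n:n<m^2\}$.*

*In this HMM, $\tau_b=p_0\beta^{\mathsf T}$ for a positive vector $\beta$. Let $\bar P_\pi$ be the stationary process of the HMM obtained by replacing $\tau_b$ with $\pi\beta^{\mathsf T}$. Then* (a) *and* (b) *also hold for $\bar P_\pi$.*

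The proof has three steps.

1. We express membership in the convex hull by finitely many linear functional equations (Subsection 3.1).
2. We turn these equations into the question whether one function is a sum of squares (Subsection 3.2).
3. We sample this function to obtain the waiting-time distribution of an HMM (Subsection 3.3).

### 3.1 From counter machines to exponent systems

A *signomial* is a finite sum $h(x)=\sum_\alpha h_\alpha x^\alpha$ with real coefficients and rational exponent vectors. We view it as a function of positive variables, and its *exponents* are the $\alpha$ with $h_\alpha\ne0$. For a signomial in $\kappa$ variables and a rational $\kappa\times\kappa$ matrix $D$, put
$$h^D(x)=\sum_\alpha h_\alpha x^{D\alpha}=h(x^{[D]}),\qquad x^{[D]}:=(x^{D\delta_1},\dots,x^{D\delta_\kappa}).$$
For the zero matrix, $h^0$ is the constant $h(1,\dots,1)$.

**Definition 2** *An* exponent system *has finitely many unknown signomials $h_i$ in $\kappa$ variables and imposes the following conditions.*

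(E1) *The exponents of $h_i$ lie in a given box $\Pi_i$, each side of which is $[0,1]$, $[0,\frac12]$ or $\{1\}$.*

(E2) *Each $h_i$ is a nonnegative function.*

(E3) *Finitely many equations hold. The $j$-th sets a given rational linear combination of terms $h_i^D$ equal to a real constant $d_j$.*

*A solution is* tame *if each $h_i$ has nonnegative coefficients with sum at most $2$, and all coordinates of all its exponents belong to $\{1,\frac12,\frac14,\dots\}$.*

Condition (E2) does not force the coefficients to be nonnegative. We will obtain the signs we need by placing exponents on a parabola.

**Theorem 2** *For the sequence $(p_n)$ one can construct an exponent system, with right-hand sides $\pi_1,\dots,\pi_k$ and zeros, such that the following holds for all $\pi\in\Delta_k$.*

(i) *If $\pi\in\operatorname{conv}\{p_n\}$, there is a tame solution.*

(ii) *If there is a solution whose signomials together use at most $L$ exponents, then $\pi\in\operatorname{conv}\{p_n:n<L\}$.*

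**Proof:** We describe a machine, write down its system, and then check the two claims.

**The machine.** We use a deterministic counter machine with $\kappa$ counters, and store a counter value $c$ as the number $2^{-c}$. Encodings of this kind are standard for piecewise linear maps (see, e.g., Koiran et al., 1994). A transition $e$ has a source state, a target state, a guard box $\Pi_e$ and a diagonal matrix $D_e$. It may also print one letter from $\{1,\dots,k\}$.

The sides $\{1\}$, $[0,\frac12]$ and $[0,1]$ of a guard mean "zero", "positive" and "not tested". The diagonal entries $\frac12$, $1$ and $2$ mean "increment", "keep" and "decrement". A counter is decremented only when it is tested to be positive. Transitions leaving the same state have disjoint guards, and none leaves the halting state.

These rules make sense for every configuration $(q,\alpha)$ with $\alpha\in[0,1]^\kappa$. A run either halts, continues forever, or gets stuck in a non-halting state where no guard applies.

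On input $(\alpha_1,\alpha_2)\in[0,1]^2$, the machine starts in state $q_0$ at
$$(\alpha_1,\alpha_2,\alpha_1,\alpha_2,1,\dots,1).$$
Counters 1 and 2 are never changed. Counter $\kappa$ is a clock, incremented by every transition and never tested. The program has two phases.

1. While counter 3 is positive, decrement it once, decrement counter 4 twice, and increment counter 5. Proceed only when counters 3 and 4 are both zero. This phase is completed exactly for the inputs $(2^{-n},4^{-n})$, $n=0,1,\dots$, and it leaves the value $n$ in counter 5.
2. Compute nonnegative integers $N_1(n),\dots,N_k(n)$ with sum $N(n)\ge1$ such that $p_n=(N_i(n))_i/N(n)$. Print each letter $i$ exactly $N_i(n)$ times, and halt.

The second phase can be programmed because counter machines compute all computable functions (Minsky, 1967).

The run on input $(2^{-n},4^{-n})$ has some length $T(n)>n$. At time $t<T(n)$ it takes a transition $e(n,t)$ from a point $\alpha(n,t)$, whose last coordinate is $2^{-t}$.

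**The system.** The unknowns are:

- $h_{\rm in}$, with box $[0,1]^2\times\{1\}^{\kappa-2}$;
- $h_e$ for each transition $e$, with box $\Pi_e$;
- $g_i$ and $g_i'$ for each letter $i$, with boxes $[0,1]^{\kappa-1}\times[0,\frac12]$ and $[0,1]^{\kappa-1}\times\{1\}$.

Let $C\alpha=(\alpha_1,\alpha_2,\alpha_1,\alpha_2,\alpha_5,\dots,\alpha_\kappa)$, and let $K$ double the last coordinate. For each non-halting state $q$ and each letter $i$ we require
$$\sum_{e\text{ leaves }q}h_e=[q=q_0]\,h_{\rm in}^C+\frac12\sum_{e\text{ enters }q}h_e^{D_e},\tag{1}$$
$$g_i+g_i'=\sum_{e\text{ prints }i}h_e+2g_i^K,\tag{2}$$
$$(g_i')^0=\pi_i .\tag{3}$$
The factor $\frac12$ in (1) keeps the total weight of a run bounded, however long the run is. Equation (2) undoes this damping for each printed letter by winding the clock back.

**Proof of (i).** Write $\pi=\sum_n\varepsilon_nN(n)p_n$, where the $\varepsilon_n$ are nonnegative, finitely many are nonzero, and $\sum_n\varepsilon_nN(n)=1$. Put
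$$h_{\rm in}=\sum_n\varepsilon_n\,x^{(2^{-n},4^{-n},1,\dots,1)},\qquad
h_e=\sum_{(n,t):\,e(n,t)=e}\varepsilon_n2^{-t}x^{\alpha(n,t)}.\tag{4}$$
These satisfy (1), and their coefficient sums are at most $2\sum_n\varepsilon_n\le2$.

Suppose that $e(n,t)$ prints $i$. For $u=0,\dots,t$, form the term $\varepsilon_n2^{-u}x^{\alpha}$, where $\alpha$ is $\alpha(n,t)$ with its last coordinate replaced by $2^{-u}$. Add this term to $g_i'$ if $u=0$, and to $g_i$ otherwise.

The map $g\mapsto2g^K$ sends the term with index $u\ge1$ to the term with index $u-1$. The term with index $t$ is the one that occurs in $h_{e(n,t)}$. Hence (2) holds. The coefficient sum of $g_i'$ is $\sum_n\varepsilon_nN_i(n)=\pi_i$, which gives (3). The coefficient sum of $g_i$ is at most $\pi_i$. So the solution is tame.

**Proof of (ii).** Take any solution. For a non-halting state $q$, let $\mu(q,\alpha)$ be the coefficient of $x^\alpha$ on the left of (1). By (E1), $\mu$ vanishes at stuck configurations. Elsewhere it equals the coefficient of $x^\alpha$ in $h_e$, where $e$ is the unique transition that applies.

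Let $\mu_0$ place the coefficients of $h_{\rm in}^C$ at the state $q_0$. Let $\mathcal T$ move weights one step along the machine, discarding weight that is stuck or enters the halting state. Equation (1) reads $\mu=\mu_0+\frac12\mathcal T\mu$. Since $\mathcal T$ does not increase the $\ell^1$ norm,
$$\mu=\sum_{t\ge0}2^{-t}\mathcal T^t\mu_0 .$$
No cancellation occurs in this sum, because a configuration records its input in the first two coordinates and its time in the last.

Consider an input with nonzero coefficient in $h_{\rm in}$. Its run cannot be infinite, since $\mu$ has finite support. It cannot get stuck, since $\mu$ vanishes at stuck configurations. So the run halts, and the input is $(2^{-n},4^{-n})$ for some $n$. It follows that (4) holds with real numbers $\varepsilon_n$, finitely many of them nonzero.

To determine their signs, fix $n$ and put $\gamma=2^{-n}$. Evaluate $h_{\rm in}$ at $(\xi^{2\gamma},\xi^{-1},1,\dots,1)$. The term with index $n'$ becomes
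$$\varepsilon_{n'}\,\xi^{\gamma^2-(2^{-n'}-\gamma)^2}.$$
If $\varepsilon_n\neq0$, the term with $n'=n$ dominates as $\xi\to\infty$. Condition (E2) therefore gives $\varepsilon_n\ge0$.

Now define a linear functional on signomials by $\chi(x^\alpha)=1/\alpha_\kappa$ if $\alpha_\kappa\ne0$, and $\chi(x^\alpha)=0$ otherwise. Then $\chi(2g^K)=\chi(g)$ for every $g$. By (E1) and (3), $\chi(g_i')=\pi_i$. Applying $\chi$ to (2) and using (4), we get
$$\pi_i=\sum_{e\text{ prints }i}\chi(h_e)=\sum_n\varepsilon_nN_i(n).$$
Thus $\pi=\sum_n\varepsilon_nN(n)p_n$. The weights are nonnegative, and summing the coordinates shows that they add up to 1.

Finally, each $n$ with $\varepsilon_n\ne0$ contributes $T(n)>n$ distinct exponents to (4). Hence $n<L$. □

### 3.2 From exponent systems to sums of squares

We call a signomial *sos* if it is a finite sum of squares of signomials. It has *width at most $m$* if the squared signomials can be chosen to use at most $m$ exponents altogether. We write $g\preceq g'$ if $g'-g$ is sos.

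Every monomial is a square, and relations of the form $0\preceq g\preceq g'$ can be added and multiplied. By Lagrange's identity,
$$\Big(\sum_i\lambda_ig_i\Big)^2\preceq\Big(\sum_i\lambda_i\Big)\sum_i\lambda_ig_i^2\qquad\text{for real }\lambda_i\ge0.\tag{5}$$

**Linear equations with bounded unknowns.** Let $B_1,\dots,B_M$ and $d_1,\dots,d_J$ be signomials in variables $x$. Let $(c_{ji})$ be a rational $J\times M$ matrix with no zero column. We want to encode the equations
$$\sum_{i=1}^Mc_{ji}H_i=d_j\qquad(j=1,\dots,J)\tag{6}$$
together with the bounds $H_i^2\le B_i$.

Take new variables $s_1,\dots,s_M$ and $t_0,\dots,t_J$. Put $\sigma=s_1\cdots s_M$ and $L_i=\sum_{j\ge1}c_{ji}t_j$, and define
$$F=\sigma^2\bigg[\sum_{i=1}^M\Big(s_i^2+\frac{B_i\,t_0^2L_i^2}{s_i^2}\Big)+2t_0\sum_{j=1}^Jd_jt_j\bigg].\tag{7}$$
This is a homogeneous polynomial of degree $2M+2$ in $(s,t)$, with signomials in $x$ as coefficients. Let $f(y,y',x)$ be the signomial obtained by substituting $s_i=y_i-1$ and $t_j=y_j'-1$.

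**Lemma 2** (i) *If* (6) *has a solution in signomials with $H_i^2\preceq B_i$ for all $i$, then $f$ is sos.*

(ii) *If $f$ is sos of width at most $m$, then* (6) *has a solution in signomials with $H_i^2\le B_i$ pointwise, and these signomials together use at most $m^2$ exponents.*

**Proof:** (i) By (6),
$$F=\sum_i(\sigma/s_i)^2\Big[(s_i^2+t_0H_iL_i)^2+(B_i-H_i^2)\,t_0^2L_i^2\Big].$$

(ii) Write $f=\|g\|^2$ for a vector $g$ of signomials that uses at most $m$ exponents. Let $\Lambda$ be the set of their $x$-parts. Expand $g$ by the binomial series at $y=y'=\mathbf 1$. This gives a power series in $(s,t)$ whose coefficients are vectors of signomials with exponents in $\Lambda$.

Let $G$ be the lowest nonzero homogeneous part of this series. Since $\|G\|^2\ne0$ and $F$ is homogeneous, $\|G\|^2=F$. Now set $t_0=1$.

We use the following theorem of Reznick (1978): if a real polynomial is a sum of squares of polynomials, every exponent of the squared polynomials lies in one half of its Newton polytope. Apply it for each fixed $x$. It shows that the exponents of the Laurent polynomial $G/\sigma$ lie in the convex hull of the exponents of the monomials $s_i$ and $t_j/s_i$.

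An integer point of this hull has total $t$-degree 0 or 1. It thus lies in the simplex spanned by the exponents of the $s_i$, or in the product of two simplices spanned by those of the $t_j/s_i$. In both cases it is a vertex. Therefore
$$G/\sigma=\sum_iu_is_i+\sum_iv_i(t)/s_i ,$$
where the $u_i$ do not involve $(s,t)$ and the $v_i(t)$ are linear in $t$.

Compare coefficients with (7). The coefficient of $s_i^2$ gives $\|u_i\|^2=1$. The coefficient of $s_i^{-2}$ gives $\|v_i(t)\|^2=B_iL_i^2$. Hence $v_i(t)$ vanishes on the kernel of $L_i$, so $v_i(t)=L_iv_i$ for a vector $v_i$ of signomials with $\|v_i\|^2=B_i$. The terms free of $s$ give
$$\sum_i\langle u_i,v_i\rangle L_i=\sum_jd_jt_j .$$
Thus the signomials $H_i=\langle u_i,v_i\rangle$ solve (6). They satisfy $H_i^2\le B_i$ by the Cauchy–Schwarz inequality, and their exponents lie in $\Lambda+\Lambda$. □

**Equations with substitutions.** To handle the terms $h_i^D$, we give each unknown its own variables and compare the unknowns along a subvariety. A similar use of separated variables appears in the theory of Artin approximation (Becker et al., 1979).

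**Theorem 3** *For every exponent system one can construct a signomial $f_d$ that depends affinely on the vector $d$ of right-hand sides and has the following properties.*

(i) *Its coefficients are rational when $d$ is rational. Its lexicographically leading term is independent of $d$ and has coefficient $1$.*

(ii) *If the system has a tame solution, then $f_d$ is sos.*

(iii) *If $f_d$ is sos of width at most $m$, then the system has a solution that uses at most $m^2$ exponents altogether.*

**Proof:** By adding copies of unknowns, tied to the originals by equations, we may assume that each unknown occurs at most once in each equation. This changes neither tameness nor the set of exponents used. With $I$ unknowns, equation $j$ then reads
$$\sum_{i=1}^Ic_{ji}h_i^{D_{ji}}=d_j ,$$
where some $c_{ji}$ may be zero.

Take $I+1$ blocks $x^{(1)},\dots,x^{(I)},z$ of $\kappa$ variables each. For $\Pi_i=\prod_l[\alpha_{il}^-,\alpha_{il}^+]$, define
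$$U_i=2\prod_{l=1}^\kappa\Big((x_l^{(i)})^{\alpha_{il}^-}+(x_l^{(i)})^{\alpha_{il}^+}\Big).$$
Define further
$$\Theta(\xi,\zeta)=\prod_{l=1}^\kappa(1+\xi_l^{-2}+\xi_l^2+\zeta_l^2)\cdot\sum_{l=1}^\kappa(\xi_l-\zeta_l)^2,\qquad
R_j=4\kappa I\sum_ic_{ji}^2\,\Theta\big(x^{(i)},z^{[D_{ji}]}\big).$$

We apply Lemma 2 to unknowns $h_i,h_i',r_j$, which may at first involve all blocks. The equations are
$$h_i+h_i'=U_i,\qquad\sum_ic_{ji}h_i-r_j=d_j,\tag{8}$$
and the squares of $h_i$, $h_i'$ and $r_j$ are bounded by $U_i^2$, $U_i^2$ and $R_j$. Let $f_d$ be the resulting signomial.

(i) Affine dependence and rationality are clear from (7). Order the variables with $y_1,\dots,y_M$ first. The only part of (7) of degree 4 in $s_1$ is $\sigma^2s_1^2$. So the leading term of $f_d$ is $y_1^4y_2^2\cdots y_M^2$.

(ii) Insert a tame solution, writing $h_i$ in the block $x^{(i)}$, and define $h_i'$ and $r_j$ by (8). For a single variable $\xi$ we have $\xi^{\gamma/2}\preceq\frac12(1+\xi^\gamma)$. By induction,
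$$\xi^{\gamma/2^c}\preceq1+\xi^\gamma\qquad(c=0,1,\dots).\tag{9}$$
Each monomial of $h_i$ is therefore $\preceq U_i/2$, which gives $0\preceq h_i\preceq U_i$. Consequently
$$U_i^2-h_i^2=(U_i-h_i)(U_i+h_i)\quad\text{and}\quad U_i^2-h_i'^2=h_i(2U_i-h_i)$$
are sos.

It remains to bound $r_j$. For $\gamma=2^{-c}$ and single variables $\xi,\zeta$,
$$\xi-\zeta=(\xi^\gamma-\zeta^\gamma)(\xi^{1-\gamma}+\xi^{1-2\gamma}\zeta^\gamma+\dots+\zeta^{1-\gamma}).$$
The square of the last factor is $\succeq\xi^{2-2\gamma}$. Together with (9), this gives
$$(\xi^\gamma-\zeta^\gamma)^2\preceq\xi^{2\gamma-2}(\xi-\zeta)^2\preceq(1+\xi^{-2})(\xi-\zeta)^2 .$$

Now let $\xi,\zeta$ be blocks of $\kappa$ variables, and let $\alpha$ be an exponent of the tame solution. Write $\xi^\alpha-\zeta^\alpha$ as a telescoping sum that changes one coordinate at a time. Then (5), (9) and the last display give $(\xi^\alpha-\zeta^\alpha)^2\preceq\kappa\Theta(\xi,\zeta)$. By (5) again,
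$$\big(h_i(\xi)-h_i(\zeta)\big)^2\preceq4\kappa\,\Theta(\xi,\zeta).$$
Equation $j$ of the exponent system shows that
$$r_j=\sum_ic_{ji}\big(h_i(x^{(i)})-h_i(z^{[D_{ji}]})\big).$$
A last use of (5) gives $r_j^2\preceq R_j$. So Lemma 2(i) applies.

(iii) Take the solution of (8) given by Lemma 2(ii). The bound $|h_i|\le U_i$ forces the exponents of each variable in $h_i$ to lie between its least and greatest exponents in $U_i$. Otherwise we could fix the other variables at a point where the extreme coefficient is nonzero, and let that variable tend to $0$ or $\infty$. So $h_i$ involves only the block $x^{(i)}$ and satisfies (E1).

The bound $|U_i-h_i|\le U_i$ gives (E2). Substituting $x^{(i)}=z^{[D_{ji}]}$ for all $i$ makes $R_j$ vanish, and hence also $r_j$. This is equation $j$ of (E3). Identifying the blocks of variables cannot increase the number of exponents. □

### 3.3 From sums of squares to renewal processes

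Let $w'$ and $w$ be probability distributions on $\{0,1,\dots\}$. The renewal process $\mathcal R(w',w)$ emits independent blocks $a^nb$. The length $n$ has law $w'$ in the first block and law $w$ in all later blocks.

A real sequence is *recurrent* if its shifts span a finite-dimensional space. These sequences are the linearly dependent functions of Zhao and Jaeger (2010) over a one-letter alphabet. We call a sequence *quadratic* if it is a finite sum of squares of recurrent sequences.

**Lemma 3** (i) *If $\mathcal R(w',w)$ has an $m$-dimensional NOOM, then each of $w'$ and $w$ has the form $n\mapsto\|BA^nv\|^2$, with real $m\times m$ matrices $A,B$ and a real vector $v$.*

(ii) *If $w'$ and $w$ are quadratic, then $\mathcal R(w',w)$ has a finite-dimensional NOOM.*

(iii) *If $w$ is quadratic, so is its tail $n\mapsto\sum_{l\ge n}w(l)$.*

**Proof:** (i) Take $A=\varphi_a$ and $B=\varphi_b$. For $w'$, use $v=u_0$. For $w$, use the normalized state after any first block of positive probability.

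(ii) Write $w=\sum_{j=1}^Jg_j^2$ and $w'=\sum_{j=1}^Jg_j'^2$. The shifts of all $g_j$ and $g_j'$ span a finite-dimensional subspace $V$ of $\ell^2$.

We use the anticommuting matrices of Jordan and Wigner (1928),
$$\gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(J-j)} .$$
They are symmetric and square to the identity. Hence $\Gamma(n)=\sum_jg_j(n)\gamma_j$ multiplies all squared lengths by $w(n)$. Likewise, $\Gamma'(n)=\sum_jg_j'(n)\gamma_j$ multiplies them by $w'(n)$.

The state space consists of the sequences $z$ in $\mathbb R^{2^J}$ whose coordinates belong to $V$, with the $\ell^2$ norm. For a unit vector $\xi\in\mathbb R^{2^J}$, put
$$(\varphi_az)(n)=z(n+1),\qquad(\varphi_bz)(n)=\Gamma(n)z(0),\qquad u_0(n)=\Gamma'(n)\xi .$$
Then $\|u_0\|=1$ and $\|\varphi_bz\|=\|z(0)\|$. So $\|\varphi_az\|^2+\|\varphi_bz\|^2=\|z\|^2$, and we have a standard NOOM.

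After the word $a^{n_0}b\cdots a^{n_l}b$, its unnormalized state is
$$n\mapsto\Gamma(n)\Gamma(n_l)\cdots\Gamma(n_1)\Gamma'(n_0)\xi .$$
The squared norm of this state is $w'(n_0)w(n_1)\cdots w(n_l)$. These probabilities sum to 1 for each $l$, so they determine the process.

(iii) Let $S$ be the shift on $V$. The tail equals $\sum_j\|S^ng_j\|^2$. The coordinates of $S^ng_j$ in an orthonormal basis of $V$ are recurrent sequences in $n$. □

The next lemma shows that complex eigenvalues, Jordan blocks and irrational powers give a NOOM no additional freedom in our setting. For $\rho=(\rho_1,\dots,\rho_\ell)$ and an integer $n$, we write $\rho^n=(\rho_1^n,\dots,\rho_\ell^n)$.

**Lemma 4** *Let $f$ be a signomial in $\ell$ variables, and let $\rho_1,\dots,\rho_\ell>1$ be powers of distinct primes. Suppose that $w(0)\ge0$ and*
$$w(n)=c\,\eta^nf(\rho^{n+n_0})\qquad(n\ge1),\tag{10}$$
*where $c,\eta>0$ and $n_0$ is an integer.*

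(i) *If $f$ is sos, then $w$ is quadratic.*

(ii) *If $w(n)=\|BA^nv\|^2$ with real $m\times m$ matrices $A,B$ and a real vector $v$, then $f$ is sos of width at most $m$.*

**Proof:** (i) For each signomial $g$, the sequence $\eta^{n/2}g(\rho^{n+n_0})$ is recurrent. It stays recurrent when its value at $0$ is set to zero. The value $w(0)$ is supplied by one further square supported at $0$.

(ii) Let $\Lambda$ be the set of nonzero complex eigenvalues of $A/\sqrt\eta$. By the Jordan form, for all large $n$,
$$f(\rho^n)=\sum_jG_j(n)^2,\qquad G_j(n)=\sum_{\lambda\in\Lambda}Q_{j\lambda}(n)\lambda^n,\tag{11}$$
where the $G_j$ are real and the $Q_{j\lambda}$ are polynomials. The sequences $n^l\lambda^n$ with $\lambda\ne0$ are linearly independent on every tail of the integers. So (11) is an identity in the ring of formal sums $\sum_\lambda Q_\lambda(n)\lambda^n$.

The positive reals form a $\mathbb Q$-vector space under multiplication, in which the $\rho_i$ are independent. Choose a $\mathbb Q$-linear map $\psi$ from this space to $\mathbb Q^\ell$ with $\psi(\rho_i)=\delta_i$. Then
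$$\Phi\big(Q(n)\lambda^n\big)=Q(0)\,x^{\psi(|\lambda|)}$$
defines a ring homomorphism into the signomials with complex coefficients. It commutes with complex conjugation, so each $\Phi(G_j)$ is real. It also sends $f(\rho^n)$ to $f$.

Applying $\Phi$ to (11) gives $f=\sum_j\Phi(G_j)^2$. The signomials $\Phi(G_j)$ together use at most $|\Lambda|\le m$ exponents. □

Finally, we need an HMM whose waiting times have the form (10). This is an instance of the invariant cone method of positive realization theory (Benvenuti and Farina, 2004). Appendix A gives an explicit construction.

**Lemma 5** *Let $f_1,\dots,f_k$ be signomials with rational coefficients and a common lexicographically leading term with coefficient $1$. One can construct parameters $\rho,c,\eta,n_0$ as in Lemma 4, and a rational nonnegative square matrix $\tau_a$ with all column sums below $1$, such that $\beta^{\mathsf T}=\mathbf 1^{\mathsf T}(I-\tau_a)$ satisfies*
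$$\beta^{\mathsf T}\tau_a^n\delta_i=c\,\eta^nf_i(\rho^{n+n_0})\qquad(n\ge1,\ 1\le i\le k).$$

### 3.4 Completing the proof of Theorem 1

Apply Theorem 3 to the system of Theorem 2, and call the resulting signomial $f_\pi$. It is affine in $\pi$, so $f_\pi=\sum_i\pi_if_{\delta_i}$ on $\Delta_k$. Apply Lemma 5 to $f_{\delta_1},\dots,f_{\delta_k}$ and put $\tau_b=p_0\beta^{\mathsf T}$. This defines a rational HMM.

The sequence $w_\pi(n)=\beta^{\mathsf T}\tau_a^n\pi$ is a probability distribution, and it satisfies (10) with $f=f_\pi$. After each $b$ the hidden state is drawn afresh from $p_0$. Hence
$$P_\pi=\mathcal R(w_\pi,w_{p_0}).$$
If $\tau_b$ is replaced by $\pi\beta^{\mathsf T}$, the unique stationary distribution is proportional to $(I-\tau_a)^{-1}\pi$. Hence
$$\bar P_\pi=\mathcal R(\bar w_\pi,w_\pi),$$
where $\bar w_\pi$ is the normalized tail of $w_\pi$.

Suppose that $\pi\in\operatorname{conv}\{p_n\}$. By Theorems 2(i) and 3(ii), both $f_\pi$ and $f_{p_0}$ are sos. By Lemmas 4(i) and 3(iii), the sequences $w_\pi$, $w_{p_0}$ and $\bar w_\pi$ are quadratic. By Lemma 3(ii), both processes have finite-dimensional NOOMs.

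Conversely, suppose that one of the two processes has a NOOM of dimension at most $m$. By Lemmas 3(i) and 4(ii), $f_\pi$ is sos of width at most $m$. Theorems 3(iii) and 2(ii) then give $\pi\in\operatorname{conv}\{p_n:n<m^2\}$. This proves (a) and (b) for both processes. □

## 4 On the Expressiveness and Size of NOOMs

For open regions, the two constraints of Lemma 1 are the only ones.

**Corollary 1** *Let $U$ be a nonempty, relatively open subset of $\Delta_k$. Then $U$ is the NOOM region of a rational HMM if and only if it is convex and its rational points are computably enumerable.*

**Proof:** Necessity is Lemma 1. For sufficiency, note that each point of $U$ lies in a small rational polytope contained in $U$. So $U$ is the convex hull of its rational points. Apply Theorem 1 to an enumeration of them. □

A real number is *left-computable* if the rationals below it are computably enumerable. The halting probability of a universal prefix machine is left-computable but not computable (Chaitin, 1975). For $k=2$, we write $P_\theta$ for $P_{(1-\theta,\theta)}$.

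**Corollary 2** *Let $0<\Omega<1$. There is a rational binary HMM with*
$$\nu(P_\theta)<\infty\iff\theta<\Omega\qquad(0\le\theta\le1)$$
*if and only if $\Omega$ is left-computable. If $\Omega$ is Chaitin's constant, no algorithm decides from a rational $\theta$ whether $P_\theta$ has a finite-dimensional NOOM.*

**Proof:** The first claim is Corollary 1 for the interval $[0,\Omega)$. A decision algorithm would compute $\Omega$ by bisection. □

With three starting states, the dimension of the NOOM bounds the running time of an arbitrary program.

**Corollary 3** *Put $\pi^{(j)}=(1,j,j^2)/(1+j+j^2)$. There is a rational binary HMM with the following properties.*

(i) *$P_{\pi^{(j)}}$ has a finite-dimensional NOOM if and only if the $j$-th Turing machine halts on empty input.*

(ii) *If that machine halts after $t$ steps, every NOOM of $P_{\pi^{(j)}}$ has dimension greater than $\sqrt t$.*

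*Both statements also hold for the stationary processes $\bar P_{\pi^{(j)}}$.*

**Proof:** Fix a computable bijective pairing with $\langle j,t\rangle\ge t$, and a machine $j_0$ that halts after zero steps. For $n=\langle j,t\rangle$, put $p_n=\pi^{(j)}$ if machine $j$ halts after exactly $t$ steps. Otherwise put $p_n=\pi^{(j_0)}$.

The linear form $j^2\pi_1-2j\pi_2+\pi_3$ vanishes at $\pi^{(j)}$ and is positive at every other $\pi^{(l)}$. So $\pi^{(j)}$ lies in the convex hull of a set of points $p_n$ only if it is one of them. Both claims now follow from Theorem 1. □

We close this section with three consequences of Corollary 3. Let $r$ be the number of states of its HMM.

- *Undecidability.* Each $\bar P_{\pi^{(j)}}$ has an $r$-state HMM whose matrices and stationary distribution are rational and computable from $j$. Together with Lemma 1(ii), this shows that the existence problem for stationary binary rational HMMs with $r$ states is complete for the computably enumerable sets.
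- *No computable size bound.* All these processes have OOM dimension at most $r$. If a computable function of the input bounded $\nu$ whenever $\nu$ is finite, Lemma 1(ii) would decide the halting problem. In the opposite direction, an $m$-dimensional NOOM always has an OOM of dimension at most $m^2$.
- *No finite algebraic criterion.* By the equality case of the Cauchy–Schwarz inequality, the NOOM region meets the conic $\pi_1\pi_3=\pi_2^2$ exactly in the points $\pi^{(j)}$ of halting machines. This set is countably infinite, whereas a countable semialgebraic set is finite. So no finite Boolean combination of polynomial inequalities describes the region, even with arbitrary real coefficients.

## 5 Conclusion

The validity of a standard NOOM is easy to verify, but the existence of a NOOM for a given valid model is undecidable. We proved this by showing that the convex hull of any computable sequence of rational distributions is the NOOM region of one binary HMM. The result characterizes the open regions and the thresholds that can occur for rational HMMs. It also shows that the sufficient condition of Zhao and Jaeger cannot be extended to a decidable condition that is both necessary and sufficient.

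The examples are special. The operator $\tau_b$ has rank one, the eigenvalues of $\tau_a$ satisfy exact multiplicative relations, and the number of states is large. We make no claim about approximate conversion. The construction leaves two problems open.

- What is the least number of hidden states for which the existence problem is undecidable?
- Which sets that are not open can be NOOM regions? Theorem 1 supplies many, but all extreme points of these regions are rational.

## A The Construction of the HMM in Lemma 5

**Choosing the sampling points.** Let $\alpha_1,\dots,\alpha_q\in\mathbb Q^\ell$ be the exponents occurring in $f_1,\dots,f_k$, with $\alpha_q$ the leading one. Let $L$ be a common denominator of their coordinates. For an integer $E$, let $\rho_i$ be the $i$-th prime raised to the power $LE^{\ell+1-i}$.

For $j<q$, the numbers $\lambda_j=\rho^{\alpha_j-\alpha_q}$ are positive and rational. They tend to zero as $E\to\infty$, because the first nonzero coordinate of $\alpha_j-\alpha_q$ is negative. Fix $E$ so that all $\lambda_j\le1/(2q)$. Then
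$$f_i(\rho^n)=\rho^{n\alpha_q}\Big(1+\sum_{j<q}f_{ij}\lambda_j^n\Big)$$
with rational $f_{ij}$. Choose $n_0$ so that $|f_{ij}|\lambda_j^{n_0+1}\le1/(2q^2)$ for all $i$ and $j$.

**An invariant simplex of sequences.** Define
$$v_j(n)=1+\frac{\lambda_j^n}{q}\quad(j<q),\qquad v_q(n)=1-\frac1q\sum_{j<q}\lambda_j^n .$$
All values of these sequences lie in $(0,2]$. For any numbers $\varepsilon_j$,
$$1+\sum_{j<q}\varepsilon_j\lambda_j^n=\sum_{l=1}^qt_lv_l(n),\qquad\text{where}\quad t_q=\frac1q-\sum_{j<q}\varepsilon_j,\quad t_j=t_q+q\varepsilon_j .$$
The weights $t_l$ sum to 1, and they are nonnegative if all $|\varepsilon_j|\le1/(2q^2)$.

By the choice of $E$ and $n_0$, there are therefore rational column-stochastic matrices $S$ and $S'$ such that, for all $n\ge0$,
$$v_l(n+1)=\sum_{l'}S_{l'l}\,v_{l'}(n),\qquad1+\sum_{j<q}f_{ij}\lambda_j^{n+1+n_0}=\sum_lS'_{li}\,v_l(n).$$
The numbers $Z_l=\sum_{n\ge0}2^{-n}v_l(n)$ are rational, lie in $(0,4]$, and satisfy
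$$Z_l=v_l(0)+\tfrac12\sum_{l'}S_{l'l}Z_{l'} .$$

**The states.** The HMM has $k$ entry states followed by $q$ inner states.

- From inner state $l$, it emits $a$ and moves to inner state $l'$ with probability $S_{l'l}Z_{l'}/(2Z_l)$. It emits $b$ with the remaining probability $v_l(0)/Z_l>0$.
- From entry state $i$, it emits $a$ and moves to inner state $l$ with probability $S'_{li}Z_l/8$. It emits $b$ with the remaining probability, which is at least $\frac12$.

This defines $\tau_a$ and $\beta$. By induction on $n$, the probability of $a^nb$ from inner state $l$ is $2^{-n}v_l(n)/Z_l$. From entry state $i$, for $n\ge1$, it is therefore
$$\frac{2^{-(n-1)}}8\sum_lS'_{li}\,v_l(n-1)=\frac{2^{-n}}4\,\rho^{-(n+n_0)\alpha_q}f_i(\rho^{n+n_0}).$$
This is the claim of Lemma 5, with $\eta=\rho^{-\alpha_q}/2$ and $c=\rho^{-n_0\alpha_q}/4$. □
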